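# OPC-SGD: A Delayed Synchronous Algorithm with Outer-Product Compensation and a Near-Optimal Iteration Count for Every Curvature Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Delayed synchronous training keeps fast workers busy by letting the batch grow while gradients are communicated. A larger batch is useful only if the number of iterations can fall in proportion, and for smooth convex losses acceleration stops at $\sqrt{LR^2/\epsilon}$ iterations. We show that a curvature model built from outer products of synchronized gradients goes polynomially beyond this limit. Suppose that the Hessian is bounded by a fixed, unknown matrix $A$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Our algorithm, OPC-SGD, reaches accuracy $\epsilon$ in
$$\tilde O\big(\min\{k:\lambda_kR^2\le\epsilon k^2\}\big)$$
sequential rounds of first-order queries. This bound was known for quadratics. We prove it for all convex functions, with no continuity assumption on the Hessian.

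When $\operatorname{tr}A\le\Lambda$, the count is $O((\Lambda R^2/\epsilon)^{1/3})$. This case contains every linear model with bounded features and a smooth convex loss. The sample count has the optimal leading term, and the batch sizes need not be known in advance. A lower bound for methods with bounded queries matches the count up to logarithms for every spectrum, and up to constants for bounded trace. In the latter case, linear speedup with $N$ samples takes $\Theta(N^{1/6})$ iterations instead of $\Theta(N^{1/4})$.

## 1 Introduction

Workers in a shared cluster run at different and changing speeds, and each global synchronization takes time. ABS-SGD, proposed by Zhou, Chen and Wu [1], addresses both problems by letting every worker compute until the previous synchronization ends. The cluster then determines the batch size. Greater heterogeneity and slower communication both produce larger batches.

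As the authors of [1] observe, the additional samples eventually stop helping. For an $L$-smooth convex loss with noise level $\sigma$ and a minimizer of norm at most $R$, accelerated minibatch SGD with $T$ iterations and $N$ samples has error
$$O\left(\frac{\sigma R}{\sqrt N}+\frac{LR^2}{T^2}\right)\tag{1}$$
[2, 3]. Linear speedup means attaining the first term. It therefore requires about $N^{1/4}$ iterations, and this is optimal when only $L$ constrains the curvature [4].

ABS-SGD also contains a mechanism that suggests a way forward. Following Zheng et al. [5], it corrects a delayed gradient by using products of gradients in place of the Hessian. A matrix of the form $E[gg^\top]$ has trace $E\|g\|^2$ in any dimension. Curvature of this kind can be large in only a few directions, whereas the standard hard instances for (1) use a new stiff direction in every iteration.

This raises the question of whether synchronized gradients alone can remove the cost of the few stiff directions. For quadratics, conjugate gradients do so. For other convex functions the Hessian may change completely between two queries, so there is no fixed matrix to invert. We propose outer-product compensated SGD (OPC-SGD), which needs only the existence of a fixed upper bound on the Hessian.

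Our contributions are the following.

- We prove that the stiff directions contribute additively to the iteration count, with logarithmic cost per direction, while the remaining spectrum is handled at the accelerated rate. To our knowledge, this is new even with exact gradients.
- We retain the leading sample complexity $\sigma^2R^2/\epsilon^2$ under delayed synchronization and arbitrary batch sizes. For bounded trace, the largest batch compatible with linear speedup grows from $N^{3/4}$ to $N^{5/6}$.
- We give matching lower bounds for methods with bounded queries, and extend the upper bound to strongly convex and weakly convex objectives.

## 2 Related work

The relevant methods fall into three groups: those that organize heterogeneous computation, those that compensate for delay, and those that exploit the spectrum.

Anytime Minibatch with delayed gradients [6] also lets the cluster determine the batch size. Tyurin and Richtárik [7], Tyurin [8] and Attia et al. [9] accumulate batches asynchronously and obtain accelerated convex rates under heterogeneous speeds or delays. Their smooth convex guarantees retain $\sqrt{LR^2/\epsilon}$ sequential rounds. Local variance-reduced steps can reduce communication [10], but they replace it with sequential computation on a worker. Our count bounds both.

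Delay compensation was introduced in [5] and combined with adaptive batches in [1]. Neither analysis improves the exponent in (1), and Zmushko et al. [11] found no benefit from that correction in their language-model experiments. Recent work uses gradient differences to reduce variance under heterogeneous speeds [12] and delayed feedback [13]. Those guarantees depend on scalar smoothness constants.

For quadratics, the additive cost of outlying eigenvalues is classical [14]. Liu et al. [15], the closest earlier work, obtain the exponent $1/3$ for quadratics of bounded trace, and assume a Lipschitz Hessian for their non-quadratic results. Nesting a cutting-plane method and an accelerated method handles a known stiff subspace, but multiplies their costs [16]. Bubeck and Lee [17] combine acceleration with geometric centers to retain the benefits of either method. Gaussian smoothing gives other reductions in parallel depth [18], using many random probes per round.

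Our ingredients have established origins. The coupling of two sequences follows accelerated and bundle-level methods [19, 20]. The center is a regularized version of the inscribed-ellipsoid center [21], with the objective used in confidence-weighted learning [22]. Charging a failed smoothness test to progress in a matrix model resembles the technique of Karmarkar, O'Carroll and Sidford for matrix games [23]. We also use the SVRG estimator [24] and the median trick of Nemirovski and Yudin [25]. The lower bound is a standard smoothed Nemirovski construction [4, 26]. The new step is to use the learned curvature matrix as the comparison ellipsoid for the center, which makes the two costs add.

## 3 Preliminary

### 3.1 Problem definition

Starting from the origin, we solve
$$\min_{x\in\mathbb R^d} f(x)=E_\xi[F(x;\xi)].$$
Fix an integer delay $\tau\ge0$. In iteration $t$, a method names finitely many points, using only the results of iterations up to $t-\tau-1$. The workers together draw $M_t$ fresh samples and evaluate each sample's loss and gradient at these points. The cluster chooses $M_t$, and the method learns it with the results. The final output may use all $T$ iterations.

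ABS-SGD has $\tau=1$, and bulk synchronous training has $\tau=0$. OPC-SGD names at most four points per iteration and receives only logarithmically many sums over samples.

### 3.2 Notations

- $g(x;\xi)=\nabla F(x;\xi)$, and $\delta(x)=f(x)-f(x^*)$ for a minimizer $x^*$.
- $\|\cdot\|$ is the Euclidean norm, and $\|x\|_B^2=x^\top Bx$.
- $u_+=\max\{u,0\}$ and $\ln_+u=\ln\max\{u,1\}$.
- $\tilde O$ hides logarithmic factors. No constant depends on $d$.

## 4 Assumptions

**Assumption 1** (Convex Smooth Samples) Each $F(\cdot;\xi)$ is convex with an $L$-Lipschitz gradient, and $f$ has a minimizer with $\|x^*\|\le R$.

**Assumption 2** (Noise at the Optimum) $E[g(x;\xi)]=\nabla f(x)$ for all $x$, and $E\|g(x^*;\xi)\|^2\le\sigma^2$.

**Assumption 3** (Independent Samples) The samples are i.i.d. and independent of the batch sizes. We may therefore regard $(M_t)$ as a fixed sequence.

**Assumption 4** (Curvature Envelope) There is a matrix $A\succeq0$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, such that for all $x,y$,
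$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|y-x\|_A^2.$$
We put $\lambda_i=0$ for $i>d$. The algorithm is not given $A$.

Assumption 1 always permits $A=LI$, so Assumption 4 only refines it. For a linear model, let $F(x;a,b)=\varphi(\langle a,x\rangle;b)$, where $\varphi$ is convex with a $1$-Lipschitz derivative and $\|a\|^2\le L$. Then $A=E[aa^\top]$ is an envelope and $\operatorname{tr}A\le L$. This includes the Huber and squared hinge losses, whose second derivatives are discontinuous.

## 5 Algorithm

OPC-SGD has three mechanisms.

- **Adaptive batch accumulation.** A *request* $\operatorname{Mean}_{q,m}[X(\xi)]$ is repeated in successive iterations until at least $qm$ samples have arrived. The samples are dealt evenly into $q$ groups, and each group is averaged. For each average, take the smallest ball centered there that contains more than half of the averages. The request returns the center of the smallest such ball.

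- **Outer-product compensation.** One large-batch gradient is reused throughout a phase and corrected with fresh gradient differences. Trial steps are preconditioned by a matrix $B$. When a trial meets excessive curvature, an outer product of the observed gradient difference is added to $B$. This low-rank model replaces the diagonal correction of [1].

- **Ellipsoid centering.** Trials move toward a guide point $z$. A trial that produces neither descent nor excessive curvature produces a cut $(a,b)$. The guide point is then recomputed from
$$\begin{aligned}\min_{z,\ \Sigma\succ0}\quad&\Psi(z,\Sigma)=\frac{\|z\|^2}{\rho^2}+\operatorname{tr}\Big(\frac{\Sigma}{\rho^2}-I\Big)-\ln\det\frac{\Sigma}{\rho^2}\\ \text{subject to}\quad&\langle a,z\rangle+\|a\|_\Sigma\le b\quad\text{for every cut }(a,b).\end{aligned}\tag{2}$$

Program (2) is convex in $(z,\Sigma^{1/2})$. By symmetry it can be solved in the span of the cuts, so its size does not depend on $d$. Its minimum is attained whenever it is feasible, because $\Psi$ has compact sublevel sets. As usual in oracle complexity, this arithmetic is not counted.

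A phase has an accuracy $\alpha$, an integer budget $n\ge4$ and a failure probability $p'$. Its parameters are
$$\theta=\frac1n,\qquad r^2=\frac{\alpha}{8n},\qquad \rho^2=\frac{R^2}{n},\qquad \beta=\frac{\alpha n^2}{32R^2}.\tag{3}$$
For a sufficiently large universal constant $C_0$, its request sizes are
$$m=\Big\lceil\frac{C_0LR^2}{\alpha}\Big\rceil,\quad m_0=m+\Big\lceil\frac{C_0\sigma^2R^2}{\alpha^2}\Big\rceil,\quad q=\Big\lceil8\ln\frac{198n}{p'}\Big\rceil,\quad q_0=\Big\lceil8\ln\frac2{p'}\Big\rceil.$$

**Algorithm 1: OPC-SGD**

**Input:** $R,L,\sigma$, a bound $\Delta\ge\delta(0)$, an accuracy $\epsilon<\Delta$, a probability $p\in(0,1)$, and budgets $n_0,\dots,n_{J-1}$, where $J=\lceil\log_2(\Delta/\epsilon)\rceil$.

Set $x=0$. For $j=J-1,\dots,0$, run the following phase with $\alpha=2^j\epsilon$, $n=n_j$ and $p'=2^{-j-1}p$. Then return $x$.

1. Set $w=x$, $B=\beta I$ and $z=0$, and delete all cuts. Request $\bar G=\operatorname{Mean}_{q_0,m_0}[g(w;\xi)]$.
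2. Repeat Steps 3–5 a total of $33n$ times.
3. Set $y=x+\theta(z-x)$ and request
$$\hat g=\bar G+\operatorname{Mean}_{q,m}[g(y;\xi)-g(w;\xi)].$$
4. Set $s=-rB^{-1}\hat g/\|\hat g\|_{B^{-1}}$, with $s=0$ if $\hat g=0$, and set $y'=y+s$. In one request, obtain
$$\begin{aligned}\hat v&=\operatorname{Mean}_{q,m}[g(y';\xi)-g(y;\xi)],\\ \hat h&=\langle\bar G,y'-x\rangle+\operatorname{Mean}_{q,m}\big[F(y';\xi)-F(x;\xi)-\langle g(w;\xi),y'-x\rangle\big].\end{aligned}$$
5. Put $\hat\gamma=\langle\hat v,s\rangle$ and take the first applicable action.
   - *Descent step.* If $\hat h\le-\theta\alpha/4$, set $x=y'$.
   - *Curvature step.* If $\hat\gamma\ge r^2$, add $\hat v\hat v^\top/\hat\gamma$ to $B$.
   - *Cut step.* Add the cut $(\hat g,\langle\hat g,z\rangle)$. If (2) is infeasible or its value exceeds $3n$, end the phase. Otherwise take the new $z$ from its solution.

## 6 Theoretical analysis

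Call an integer $n\ge4$ *admissible for $\alpha$* if
$$\sum_i\ln_+\frac{1024\,\lambda_iR^2}{\alpha n^2}\le n.\tag{4}$$
Any upper bound on the eigenvalues, or on their sum, suffices to choose an admissible budget.

**Theorem 1** Let Assumptions 1–4 hold, and let $\Delta\le LR^2/2$. Choose $n_0\ge\dots\ge n_{J-1}$ with $n_j$ admissible for $2^j\epsilon$. Then Algorithm 1 returns a point with $\delta(x)\le\epsilon$ with probability at least $1-p$. It makes at most
$$Q=67\sum_{j<J}n_j$$
requests, whose total size is at most
$$S=O\left(\frac{\sigma^2R^2}{\epsilon^2}\ln\frac2p+\frac{LR^2}{\epsilon}\,n_0\ln\frac{n_0}p\right).\tag{5}$$
It finishes within $T$ iterations whenever the sum of $M_1,\dots,M_T$, with the $(\tau+1)Q$ largest terms removed, is at least $S$.

If exact values and gradients of $f$ are available, $O(Q)$ evaluations suffice deterministically. This statement needs only convexity of $f$, the bound $\|x^*\|\le R$ and Assumption 4.

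*Proof.* See Appendix A.1.

Evaluating (4) gives explicit rates.

**Corollary 2** The budgets can be chosen so that the following hold.

1. If $\operatorname{tr}A\le\Lambda$, then $Q=O\big((\Lambda R^2/\epsilon)^{1/3}\big)$.
2. If $\lambda_i\le Li^{-a}$ for some $a>0$, then $Q=O_a\big((LR^2/\epsilon)^{1/(a+2)}\big)$.
3. For every spectrum, $Q=O\big(k^*\ln^2(\lambda_1R^2/\epsilon)\big)$, where $k^*=\min\{k\ge1:\lambda_kR^2\le\epsilon k^2\}$.

*Proof.* See Appendix A.2.

In particular, each linear model of Section 4 can be trained with $O((LR^2/\epsilon)^{1/3})$ full gradients. With full gradients, it does not matter how the data are divided among the workers.

Call a method *bounded* if there are numbers $P$ and $R'$, independent of $d$, with the following property. Whatever answers it receives, it names at most $P$ points per iteration, and these points and its output have norm at most $R'$. The two numbers may depend on every other parameter. Algorithm 1 is bounded with $P=4$ and $R'=3R$.

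**Theorem 3** Let $\ell,R>0$ and $k=\lceil T/(\tau+1)\rceil+1$. For every bounded randomized method and all sufficiently large $d$, there is a noiseless instance of Assumptions 1–4 with $L=\ell$, in which $A$ is $\ell$ times an orthogonal projector of rank $k$, such that the output after $T$ iterations satisfies
$$\delta(x)\ge\frac{\ell R^2}{64k^2}$$
with probability at least $0.99$. This remains true if an evaluation returns every derivative of $f$ that exists at the point.

*Proof.* See Appendix A.3.

Given any prescribed spectrum with $\lambda_1\le L$, take $\ell=\lambda_k$. If $8k<k^*$, then $\lambda_kR^2\ge\lambda_{8k}R^2>64\epsilon k^2$, so the error exceeds $\epsilon$. Part 3 of Corollary 2 is therefore optimal up to its logarithms. The choices $\ell=\min\{L,\Lambda/k\}$ and $\ell=Lk^{-a}$ show that parts 1 and 2 are optimal up to constants for small $\epsilon$.

**Corollary 4** (Linear Speedup) Let every batch have size $M$, and put $N=MT$. Fix $L,R,\s{}\sigma>0$ and the spectral parameters, and let $N$ be large. Among bounded methods, the value of $T/(\tau+1)$ that is necessary and sufficient for error $O(\sigma R/\sqrt N)$ with probability $0.9$ has the following order.

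| Curvature | $T/(\tau+1)$ | Largest $(\tau+1)M$ |
|---|---|---|
| $A=LI$ (classical) | $N^{1/4}$ | $N^{3/4}$ |
| $\operatorname{tr}A\le\Lambda$ | $N^{1/6}$ | $N^{5/6}$ |
| $\lambda_i\le Li^{-a}$ | $N^{1/(2a+4)}$ | $N^{1-1/(2a+4)}$ |

*Proof.* See Appendix A.4.

Restarting the phases gives two further results. The second concerns non-convex objectives whose curvature consists of a small isotropic part and a part of bounded trace.

**Corollary 5** Suppose that Assumption 3 holds and $f(0)-\inf f\le\Delta$. Both statements hold with probability at least $0.9$.

1. Under Assumptions 1, 2 and 4, let $f$ be $\mu$-strongly convex and $\epsilon\le\Delta/2$. For any integer $k\ge0$, accuracy $\epsilon$ takes $O(n\ln(\Delta/\epsilon))$ requests and $\tilde O(\sigma^2/(\mu\epsilon)+nL/\mu)$ samples, where
$$n=O\Big(1+k\ln\frac{\lambda_1}\mu+\sqrt{\frac{\lambda_{k+1}}\mu}\Big).$$

2. Let $0<\mu\le L$. Suppose that each $F(\cdot;\xi)$ is $L$-smooth and $F(\cdot;\xi)+\frac\mu2\|\cdot\|^2$ is convex. Suppose that the gradients are unbiased with variance at most $\sigma^2$ everywhere, and that $f$ has envelope $A+\mu I$, where $A\succeq0$ and $\operatorname{tr}A\le\Lambda$. For $\epsilon^2\le\mu\Delta$, a point with $\|\nabla f(x)\|\le\epsilon$ can be found with
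$$\tilde O\Big(\frac{\mu\Delta}{\epsilon^2}\,n\Big)\text{ requests and }\tilde O\Big(\frac{L\Delta\sigma^2}{\epsilon^4}+\frac{L\Delta}{\epsilon^2}\,n\Big)\text{ samples},\qquad n=O\big((1+\Lambda/\mu)^{1/3}\big).$$

*Proof.* See Appendix A.5.

## 7 Conclusions and Future Work

The batch size that a delayed synchronous method can use efficiently is determined by the spectrum of the curvature envelope. OPC-SGD attains the corresponding iteration count from synchronized losses and gradients, without predicting worker speeds or estimating individual Hessians.

Several questions remain open. Our sample bound uses smooth convex samples evaluated at several points, and we do not know whether bounded variance alone suffices. The lower bound excludes random probes whose norm grows with the dimension, and we prove no matching bound in the non-convex case. The results are also purely theoretical. A practical version would need smaller constants and an inexpensive replacement for program (2).

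## A Appendix

We use two standard inequalities for a convex $L$-smooth function $\phi$ [19, Theorem 2.1.5]:
$$\|\nabla\phi(x)-\nabla\phi(y)\|^2\le L\langle\nabla\phi(x)-\nabla\phi(y),x-y\rangle,\tag{6}$$
$$\|\nabla\phi(x)-\nabla\phi(y)\|^2\le2L\big(\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle\big).\tag{7}$$

### A.1 Proof of Theorem 1

We first show that each cut raises the value of (2) by a constant. We then count the three kinds of steps, and finally account for noise and batch sizes.

**Lemma A** Let $(z,\Sigma)$ solve (2), with value $\Psi$. Suppose that $(z',\Sigma')$ satisfies the same constraints and also
$$\langle\hat g,z'\rangle+\|\hat g\|_{\Sigma'}\le\langle\hat g,z\rangle,\qquad\hat g\ne0.$$
Then its value $\Psi'$ is at least $\Psi+2\ln(17/16)>\Psi+0.12$.

*Proof.* By simultaneous diagonalization, write $\Sigma=WW^\top$ and $\Sigma'=WD^2W^\top$, where $D$ is diagonal with positive entries $D_i$. Put $\bar z=(z+z')/2$ and $\omega=z'-z$. We construct a competitor for the old program.

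*Case 1: some $D_i\le1/2$.* Let $\bar\Sigma=W\big(\frac{I+D}2\big)^2W^\top$. The triangle inequality gives $\|a\|_{\bar\Sigma}\le(\|a\|_\Sigma+\|a\|_{\Sigma'})/2$, so $(\bar z,\bar\Sigma)$ is feasible. Also $\bar\Sigma\preceq(\Sigma+\Sigma')/2$. Hence
$$\Psi\le\Psi(\bar z,\bar\Sigma)\le\frac{\Psi+\Psi'}2-\sum_i\ln\frac{(1+D_i)^2}{4D_i}\le\frac{\Psi+\Psi'}2-\ln\frac98.$$

*Case 2: every $D_i>1/2$.* Let $\Gamma=WDW^\top$ and $\bar\Sigma=\Gamma+\omega\omega^\top/8$. For an old cut $(a,b)$, put
$$\nu=\|a\|_\Sigma,\qquad\nu'=\|a\|_{\Sigma'},\qquad t=\langle a,\omega\rangle/2.$$
Feasibility of the two given pairs implies
$$b-\langle a,\bar z\rangle\ge\max\{\nu-t,\nu'+t\}=\frac{\nu+\nu'}2+\Big|t+\frac{\nu'-\nu}2\Big|.$$
Since $(t+c)^2\ge t^2/2-c^2$, the square of the right side is at least $\nu\nu'+t^2/2$. Cauchy–Schwarz gives $\|a\|_\Gamma^2\le\nu\nu'$, so this is at least $\|a\|_{\bar\Sigma}^2$. Thus $(\bar z,\bar\Sigma)$ is feasible.

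We have
$$\Gamma\preceq\frac{\Sigma+\Sigma'}2,\qquad\det\Gamma=\sqrt{\det\Sigma\,\det\Sigma'},\qquad\|\bar z\|^2+\frac{\|\omega\|^2}8\le\frac{\|z\|^2+\|z'\|^2}2.$$
The determinant formula for a rank-one update therefore yields
$$\Psi\le\frac{\Psi+\Psi'}2-\ln\Big(1+\frac18\|\omega\|_{\Gamma^{-1}}^2\Big).$$
The new constraint and $\Sigma'\succeq\Gamma/2$ give
$$\|\omega\|_{\Gamma^{-1}}^2\ge\frac{\langle\hat g,\omega\rangle^2}{\|\hat g\|_\Gamma^2}\ge\frac{\|\hat g\|_{\Sigma'}^2}{\|\hat g\|_\Gamma^2}\ge\frac12.$$
Both cases imply the claim. ∎

**Boundedness.** Since $\Psi(z,\Sigma)\ge\|z\|^2/\rho^2$, every guide point has $\|z\|\le\sqrt3R$. Since $B\succeq\beta I$,
$$\|s\|\le r/\sqrt\beta=2Rn^{-3/2}\le\theta R.$$
If $\|x\|\le3R$, then $\|y\|,\|y'\|\le(1-\theta)3R+\theta(\sqrt3+1)R\le3R$. By induction, all queried points have norm at most $3R$, whatever the estimates are. Moreover,
$$\|y'-x\|\le6\theta R,\qquad\|z-x^*\|\le3R.\tag{8}$$

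For one pass through Steps 3–5, define
$$u=f(y)-f(x),\quad h=f(y')-f(x),\quad v=\nabla f(y')-\nabla f(y),\quad\gamma=\langle v,s\rangle\ge0.$$
Call the pass *accurate* if
$$\|\hat g-\nabla f(y)\|\le\frac{\alpha+u_+}{12R},\qquad|\hat h-h|\le\frac{\theta(\alpha+h_+)}{12},\qquad\|\hat v-v\|\le\frac{\sqrt{\beta\gamma}}{12}.\tag{9}$$
Exact evaluations satisfy (9).

**Lemma B** Suppose that a phase starts with $\delta(x)\le2\alpha$ and $\|x\|\le3R$, that $n$ is admissible for $\alpha$, and that every pass is accurate. Then $f(x)$ never increases, and the phase ends with $\delta(x)\le\alpha$.

*Proof.* **Descent steps.** In a descent step, (9) gives $h\le-\theta\alpha/6+\theta h_+/12$. This forces
$$h\le-\theta\alpha/6.\tag{10}$$
Only descent steps change $x$, so $f(x)$ never increases. In any other step, either $h\ge0$ or $h\ge\hat h-\theta\alpha/12$. Thus
$$h\ge-\theta\alpha/3.\tag{11}$$

**Curvature steps.** By (9) and $\|s\|\le r/\sqrt\beta$,
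$$|\hat\gamma-\gamma|\le r\sqrt\gamma/12.$$
If $\gamma\le r^2/2$, then $\hat\gamma<r^2$. If $\gamma>r^2/2$, then $\hat\gamma\ge\gamma/2$. Consequently,
$$\gamma\le2\hat\gamma\ \text{ in a curvature step},\qquad\gamma\le2r^2=\theta\alpha/4\ \text{ in a cut step}.\tag{12}$$

In a curvature step, $\|s\|_B=r$. By Cauchy–Schwarz, the step multiplies $\det B$ by
$$1+\frac{\|\hat v\|_{B^{-1}}^2}{\hat\gamma}\ge1+\frac{\hat\gamma}{r^2}\ge2.$$

Let $\bar A$ have the eigenvectors of $A$ and the eigenvalues $\max\{\beta,32\lambda_i\}$. Admissibility says exactly that $\ln\det(\bar A/\beta)\le n$. The matrix $\bar A/32$ is an envelope for $f$. Applying (6) after a linear change of variables gives $\|v\|_{\bar A^{-1}}^2\le\gamma/32$. By (9) and (12), each curvature step therefore satisfies
$$\frac{\|\hat v\|_{\bar A^{-1}}^2}{\hat\gamma}\le\frac{2\gamma/32+2\gamma/144}{\hat\gamma}\le\frac18+\frac1{36}<0.16.$$
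Use $\ln\det X\le\operatorname{tr}(X-I)$ with $X=\bar A^{-1/2}B\bar A^{-1/2}$, and recall that $\beta I\preceq\bar A$. After $k$ curvature steps,
$$k\ln2\le\ln\det(B/\beta)\le n+0.16k.$$
Hence, throughout the phase,
$$k\le2n,\qquad\ln\det(B/\beta)\le2n.\tag{13}$$

**Cut steps.** Suppose for contradiction that the phase ends with $\delta(x)>\alpha$. By monotonicity, this holds in every pass.

Consider a cut step. Convexity gives $h-u\le\langle\nabla f(y),s\rangle+\gamma$. Using (9), (11), (12) and $\|s\|\le\theta R$, we obtain
$$r\|\hat g\|_{B^{-1}}=-\langle\hat g,s\rangle\le u-h+\gamma+\frac{\theta(\alpha+u_+)}{12}\le u+\frac{u_+}{12}+\frac23\theta\alpha.\tag{14}$$

Let $x^\circ=x+\theta(x^*-x)$. Then $f(x^\circ)\le f(x)-\theta\delta(x)$ and $y-x^\circ=\theta(z-x^*)$. Convexity at $y$ gives
$$\theta\langle\nabla f(y),z-x^*\rangle\ge f(y)-f(x^\circ)>u+\theta\alpha.$$
By (8) and (9),
$$\theta\langle\hat g,z-x^*\rangle>u-\frac{u_+}4+\frac34\theta\alpha.\tag{15}$$
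If $u\le0$, the right side of (15) is at least that of (14). If $u>0$, it is at least half that of (14). In both cases,
$$\langle\hat g,z-x^*\rangle>\frac r{2\theta}\|\hat g\|_{B^{-1}}.\tag{16}$$
In particular, $\hat g\ne0$.

**The comparison ellipsoid.** Let $B_{\rm end}$ be the last value of $B$ in the phase. By (3), we may define
$$\Sigma^*=\frac{r^2}{4\theta^2}B_{\rm end}^{-1}=\rho^2\beta B_{\rm end}^{-1}.$$
The matrix $B$ only increases. Thus (16) shows that $(x^*,\Sigma^*)$ satisfies every cut of the phase. Since $\Sigma^*\preceq\rho^2I$, (13) gives
$$\Psi(x^*,\Sigma^*)\le\frac{R^2}{\rho^2}+\ln\det\frac{B_{\rm end}}\beta\le3n.$$
The phase therefore does not end early. Program (2) starts with value zero, so Lemma A permits at most $25n$ cut steps.

By (10), there are fewer than $6n$ descent steps. By (13), there are at most $2n$ curvature steps. The total is less than $33n$, a contradiction. ∎

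**Lemma C** If a phase starts with $\delta(x)\le2\alpha$ and $\|x\|\le3R$, then every pass is accurate with probability at least $1-p'$.

*Proof.* Suppose that $E\|X-EX\|^2\le V$. By Chebyshev's inequality, each group average is within $2\sqrt{V/m}$ of $EX$ with probability at least $3/4$. By Hoeffding's inequality, more than half are this close, except with probability $e^{-q/8}$. On that event, the selected ball has radius at most $4\sqrt{V/m}$ and contains one of the close averages. Therefore
$$\|\operatorname{Mean}_{q,m}[X]-EX\|\le6\sqrt{V/m}.\tag{17}$$
Each request uses fresh samples, so we can apply this conditionally on the past. A phase has one initial estimate and at most $99n$ other estimates. By the choices of $q_0$ and $q$, all satisfy (17) with probability at least $1-p'$.

We show by induction that this event implies (9). If the earlier passes were accurate, (10) gives $\delta(x)\le\delta(w)\le2\alpha$. Taking expectations in (7) gives, for every $x'$,
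$$E\|g(x';\xi)-g(x^*;\xi)\|^2\le2L\delta(x').$$
It follows that
$$E\|g(w;\xi)\|^2\le2\sigma^2+8L\alpha,\qquad E\|g(x';\xi)-g(w;\xi)\|^2\le4L\big(\delta(x')+2\alpha\big).\tag{18}$$
The first bound and (17) imply $\|\bar G-\nabla f(w)\|\le19\alpha/(R\sqrt{C_0})$.

Since $\delta(y)\le2\alpha+u_+$, the variable averaged in Step 3 has variance at most $16L(\alpha+u_+)$. Thus
$$\|\hat g-\nabla f(y)\|\le\frac{43(\alpha+u_+)}{R\sqrt{C_0}}.$$

The scalar averaged in Step 4 equals
$$\int_0^1\big\langle g(x+t(y'-x);\xi)-g(w;\xi),\,y'-x\big\rangle\,dt.$$
On this segment, convexity gives $\delta\le2\alpha+h_+$. By Jensen's inequality and (18), the variance is at most $16L(\alpha+h_+)\|y'-x\|^2$. Together with (8), this yields
$$|\hat h-h|\le\frac{258\,\theta(\alpha+h_+)}{\sqrt{C_0}}.$$

Finally, (6) gives $E\|g(y';\xi)-g(y;\xi)\|^2\le L\gamma$. Since $n\ge4$, we have $\alpha/R^2\le2\beta$, and so
$$\|\hat v-v\|\le6\sqrt{2\beta\gamma/C_0}.$$
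For a sufficiently large universal $C_0$, these three bounds imply (9). ∎

**Completing the proof.** The first phase starts with $\delta(0)\le2^J\epsilon$. By Lemmas B and C, each phase supplies the hypothesis of the next. The total failure probability is at most $\sum_j2^{-j-1}p\le p$. With exact evaluations, Lemma B alone applies.

Phase $j$ makes at most $1+66n_j\le67n_j$ requests. Since $2^j\epsilon<LR^2/2$, their total size is
$$O\left(4^{-j}\frac{\sigma^2R^2}{\epsilon^2}\Big(j+\ln\frac2p\Big)+2^{-j}\frac{LR^2}\epsilon\,n_0\Big(j+\ln\frac{n_0}p\Big)\right).$$
Summing over $j$ proves (5).

Now consider a request of size $b$ that starts in iteration $t_0$. Let $t_1$ be the first iteration with $\sum_{t=t_0}^{t_1}M_t\ge b$. The next request starts in iteration $t_1+\tau+1$. Mark the iterations $t_1,\dots,t_1+\tau$. The unmarked iterations of this request contain fewer than $b$ samples, and the same is true of an unfinished request.

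If the algorithm has not finished after $T$ iterations, then at most $(\tau+1)Q$ iterations are marked, and the others contain fewer than $S$ samples. This contradicts the condition of the theorem. ∎

### A.2 Proof of Corollary 2

In the three cases, take $\Delta$ equal to $\min\{L,\Lambda\}R^2/2$, $LR^2/2$ and $\min\{L,\lambda_1\}R^2/2$, respectively. Each bounds $\delta(0)$. If $\epsilon\ge\Delta$, no request is needed.

1. Since $\ln_+t\le t$, the budget $\lceil(1024\Lambda R^2/\alpha)^{1/3}\rceil$ is admissible for $\alpha<\Delta$. Its sum over $\alpha=2^j\epsilon$ is bounded by a geometric series.

2. For $X>0$,
$$\sum_{i\ge1}\ln_+(Xi^{-a})\le\int_0^{X^{1/a}}\ln(Xt^{-a})\,dt=aX^{1/a}.$$
Hence every $n\ge4$ with $n^{a+2}\ge1024\,a^aLR^2/\alpha$ is admissible. The sum is again geometric.

3. If $n\ge32k^*$ and $\alpha\ge\epsilon$, all terms of (4) with $i\ge k^*$ vanish. Each remaining term is at most $\ln(\lambda_1R^2/\epsilon)$. Thus $k^*\lceil32+\ln(\lambda_1R^2/\epsilon)\rceil$ is admissible in each of the $O(\ln(\lambda_1R^2/\epsilon))$ phases. ∎

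### A.3 Proof of Theorem 3

Let $e_1,\dots,e_k$ be a uniformly random orthonormal family in $\mathbb R^d$. Put $\eta=R/(4k^{3/2})$ and $G=\ell\eta/8$. For $1\le t\le k$, define
$$\phi_t(x)=G\max\Big\{-\frac R{\sqrt k},\ \max_{i\le t}\big(\langle e_i,x\rangle-i\eta\big)\Big\},\qquad f_t(x)=\min_y\Big\{\phi_t(y)+\frac\ell2\|y-x\|^2\Big\}.$$
The function $\phi_t$ is convex and $G$-Lipschitz. Its Moreau envelope $f_t$ is convex and $\ell$-smooth, and has the same minimizers and minimum value. The minimizing $y$ is within distance $G/\ell=\eta/8$ of $x$, and $f_t\ge\phi_t-G^2/(2\ell)$.

Take $F(\cdot;\xi)=f=f_k$. This function depends only on the projection onto the span of the $e_i$, so $A=\ell\sum_ie_ie_i^\top$ is an envelope. Its minimum is $-GR/\sqrt k$, attained at $x^*=-(R/\sqrt k)\sum_ie_i$, which has norm $R$.

Suppose that
$$|\langle e_i,x\rangle|\le\eta/4\quad\text{for all }i\ge t.\tag{19}$$
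On the ball of radius $\eta/5$ about $x$, piece $t$ exceeds every later piece, because $\eta-\eta/2-\sqrt2\eta/5>0$. Hence $\phi_k=\phi_t$ on this ball. Since $\eta/8<\eta/5$, we have $f=f_t$ on a neighborhood of $x$.

Divide the iterations into $k-1$ consecutive blocks of length at most $\tau+1$, and regard the output as block $k$. Points in a block depend only on answers from earlier blocks. Consider the auxiliary run in which block $t$ is answered using $f_t$. A point $x$ in that block is determined by the method's random seed and $e_1,\dots,e_{t-1}$. For $i\ge t$, conditional rotational symmetry gives
$$E\langle e_i,x\rangle^2\le\frac{R'^2}{d-k}.$$
By Markov's inequality and a union bound, every point satisfies (19) for its block, except with probability at most
$$\frac{16k(PT+1)R'^2}{\eta^2(d-k)}.$$
This is below $0.01$ for large $d$. On the complementary event, induction over the blocks shows that the auxiliary and actual runs coincide, including all returned derivatives. The output then satisfies
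$$f(x)\ge-G\Big(\frac\eta4+k\eta+\frac\eta{16}\Big)\ge-\frac{GR}{2\sqrt k}.$$
Therefore $\delta(x)\ge GR/(2\sqrt k)=\ell R^2/(64k^2)$. Averaging over the orthonormal family gives a fixed instance with the stated probability. ∎

### A.4 Proof of Corollary 4

Set $p=0.1$ and $\epsilon=C_1\sigma R/\sqrt N$. Choose the universal constant $C_1$ so that the first term of (5) is at most $N/4$.

For $A=LI$, the budget $\lceil32\sqrt{LR^2/\alpha}\rceil$ is admissible. For the other rows, use Corollary 2. In each case, $Q$ has at most the order displayed in the table, and $n_0=O(N^{1/4})$. The second term of (5) is thus $O(N^{3/4}\ln N)$, so $S\le N/2$ for large $N$.

If $T\ge2(\tau+1)Q$, removing $(\tau+1)Q$ batches leaves at least $N/2$ samples. Theorem 1 proves sufficiency.

For necessity, apply Theorem 3 with $\ell=L$, $\ell=\min\{L,\Lambda\}/k$ and $\ell=Lk^{-a}$. The errors are respectively $\Omega(k^{-2})$, $\Omega(k^{-3})$ and $\Omega(k^{-a-2})$. Requiring them to be $O(N^{-1/2})$ gives the three rows. ∎

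### A.5 Proof of Corollary 5

**Part 1.** Before each phase, translate the origin to the current point and set $R^2=4\alpha/\mu$. Strong convexity and $\delta(x)\le2\alpha$ give $\|x^*\|\le R$, so Lemmas B and C apply. Condition (4) becomes
$$\sum_i\ln_+\frac{4096\lambda_i}{\mu n^2}\le n.\tag{20}$$
It holds when
$$n\ge\max\big\{64,\ 64\sqrt{\lambda_{k+1}/\mu},\ k\ln(\lambda_1/\mu)\big\}.$$
A phase uses $O(n)$ requests and $\tilde O(\sigma^2/(\mu\alpha)+nL/\mu)$ samples. Summing over the phases proves the claim.

**Part 2.** Put $K=\lceil16\mu\Delta/\epsilon^2\rceil$ and $x_0=0$. For $t=0,\dots,K-1$, apply the procedure of part 1, starting at $x_t$, to
$$\psi_t(x)=f(x)+\mu\|x-x_t\|^2.$$
Use accuracy $\epsilon^2/(24L)$ and failure probability $0.1/K$, and call the result $x_{t+1}$.

The function $\psi_t$ is $\mu$-strongly convex. Its sample functions are convex and $3L$-smooth, its gradient variance is at most $\sigma^2$, and it has envelope $A+3\mu I$. If $n^2\ge3\cdot4096$, the left side of (20) for this envelope is at most
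$$\sum_i\ln\Big(1+\frac{4096\lambda_i}{\mu n^2}\Big)\le\frac{4096\Lambda}{\mu n^2}.$$
Thus a budget $n=O((1+\Lambda/\mu)^{1/3})$ is admissible.

When all passes are accurate, Lemma B gives $\psi_t(x_{t+1})\le\psi_t(x_t)$, that is,
$$\mu\|x_{t+1}-x_t\|^2\le f(x_t)-f(x_{t+1}).$$
By induction, every subproblem has initial gap at most $\Delta$, as required.

Choose the index $t$ with the smallest $\|x_{t+1}-x_t\|$. Summing the last inequality gives $\mu\|x_{t+1}-x_t\|^2\le\Delta/K$. Applying (7) to $\psi_t$, we conclude that
$$\|\nabla f(x_{t+1})\|\le\|\nabla\psi_t(x_{t+1})\|+2\mu\|x_{t+1}-x_t\|\le\sqrt{6L\cdot\frac{\epsilon^2}{24L}}+2\sqrt{\frac{\mu\Delta}K}\le\epsilon.$$
Each subproblem uses $\tilde O(n)$ requests and $\tilde O\big(L\sigma^2/(\mu\epsilon^2)+nL/\mu\big)$ samples. Multiplying by $K=O(\mu\Delta/\epsilon^2)$ gives the stated counts. ∎
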